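# Online Learning with Noiseless Ranking Feedback over Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

With numeric feedback, a learner choosing among $n$ actions reaches any fixed average regret after $\Theta(\log n)$ rounds. We ask how many rounds she needs when she sees only a *leaderboard*, *i.e.*, the actions sorted by time-average utility with the scores removed. This is the zero-temperature limit of the time-average ranking model of Liu et al. (2026). For every sufficiently small fixed target regret, we show that the answer is
$$\exp\big((\log\log n)^{3/2+o(1)}\big).$$
The upper bound is attained by a deterministic polynomial-time algorithm against adaptive adversaries. The lower bound holds for randomized learners against an oblivious adversary. In particular, polylogarithmically many rounds do not suffice. The complete leaderboard is still far more useful than its first $k$ entries, which require $\Omega(n/k)$ rounds. The algorithm also finds approximate coarse correlated equilibria in games with large action sets.

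## 1 Introduction

Online learning is useful on large action sets because the optimal regret grows only logarithmically with the number of actions (Cesa-Bianchi & Lugosi, 2006). The algorithms behind this guarantee weight each action by how far it trails the best one, so they need numeric scores.

Liu et al. (2026) studied learning without these scores. In their **AvgUtil Rank** model, a long-lived user ranks the actions by time-average utility, under Plackett-Luce noise of temperature $\tau$. Their algorithms recover utilities from the noise, and their bounds diverge as $\tau\to0^+$. In that limit they prove a regret lower bound of order $T/\log T$ with two actions. This makes high accuracy expensive, but it says nothing about the cost of a large action set. We therefore ask:

> *For a fixed accuracy, how does the number of rounds needed to learn from noiseless rankings grow with the number of actions?*

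A noiseless ranking does carry numeric information: when two actions exchange places, their cumulative utilities are nearly equal. A long list can show many such exchanges, and the question is how much they are worth.

**Contributions.** We determine the logarithm of the number of rounds up to a factor $O((\log\log\log n)^{3/2})$. (i) We construct an instance on which every learner has linear regret for more than polylogarithmically many rounds (Theorem 4.2). (ii) We give an algorithm with the matching exponent $3/2$, with no assumption on the variation of the utilities (Theorem 5.1). (iii) We derive an equilibrium guarantee from it (Corollary 6.1). Table 1 summarizes the bounds.

| Feedback | Lower Bound | Upper Bound |
|---|---|---|
| Numeric utilities (classical) | $\Omega(\log n)$ | $O(\log n)$ |
| First $k$ entries of the ranking | $\Omega(n/k)$ | not studied here |
| Entire ranking | $\exp\big(\Omega((r/\log r)^{3/2})\big)$ | $\exp\big(O(r^{3/2})\big)$ |

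*Table 1: Rounds needed for a small constant average regret, where $r\asymp\log\log n$.*

## 2 Related Work

**Learning from Ordinal Feedback.** Maran et al. (2024) studied bandits in which the learner observes a noiseless ranking of empirical means, and showed that the adversarial version is hard. Other recent work treats bandits with winner feedback (Cesa-Bianchi & Papini, 2026) and games with ordinal preferences (Barakat, 2026; Gemp et al., 2026). These works use different feedback or different solution concepts.

**Learning with Access to the Leader.** Hazan & Koren (2016) showed that learning takes time polynomial in $n$ even with an oracle for the best action so far. Proposition 4.1 is an elementary analogue of their lower bound, included for comparison.

**Multiscale Methods.** Our algorithm runs on a tree of time intervals, as do the swap-regret algorithms of Dagan et al. (2024) and Peng & Rubinstein (2024). Those need only polylogarithmically many rounds at constant accuracy, so our problem is strictly harder than swap-regret minimization with numeric feedback. Randomizing over time scales, and charging variance to each scale, are ideas from Drucker (2013), Feige et al. (2014), and Qiao & Valiant (2019). Our hard instance uses a discrete version of the random cutouts of Mandelbrot (1972), together with the standard adversary that eliminates a random half of the good actions.

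**Recent Work by Liu et al. (2026).** This is the closest work, and we use its model and regret metric. Its hard instances have two actions, and its regret upper bounds require a constant temperature. We know of no earlier bound that identifies the dependence on $n$ at zero temperature.

## 3 Preliminaries

There are $n\ge2$ actions. In round $t$, the learner chooses a mixed strategy $\pi^{(t)}$ and the environment chooses $u^{(t)}\in[-1,1]^n$. Let $U^{(t)}=\sum_{s\le t}u^{(s)}$. The learner then observes only the permutation $\sigma^{(t)}$ that lists the actions in decreasing order of $U^{(t)}$, with ties broken by index. Her regret is
$$R^{(T)}=\max_aU^{(T)}(a)-\sum_{t=1}^T\langle u^{(t)},\pi^{(t)}\rangle .$$
Let $T^*(n,\varepsilon)$ be the least $T\ge 1$ for which some learner has $\mathbb E[R^{(T)}]\le\varepsilon T$ on every utility sequence.

We write $V_t(p)$ for the $p$-th largest entry of $U^{(t)}$, so that $|V_t(p)-V_{t-1}(p)|\le1$. From here on, constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

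## 4 Hardness Results

We first observe that a fast learner must read far down the list.

**Proposition 4.1.** *Suppose only the first $k$ entries of each ranking are shown, and $3kT\le n$. Then every learner has $\mathbb E[R^{(T)}]\ge T/8$ on some utility sequence.*

*Proof.* Draw disjoint $k$-sets $A_1,\dots,A_T$ uniformly at random. Let $U^{(t)}(a)=-\frac12(t-s)_++\frac18\mathbb 1(t=s)$ for $a\in A_s$, and let $U^{(t)}(a)=-t/2$ for all other actions. Round $t$ reveals only $A_t$. Before that round, each action belongs to $A_t\cup\dots\cup A_T$ with conditional probability at most $1/2$. Its expected utility is therefore at most $-1/8$, while $\max_aU^{(T)}(a)\ge0$. ∎

The main hardness result applies to the entire ranking.

**Theorem 4.2.** *There are constants $c,\varepsilon_0>0$ such that the following holds for all sufficiently large $n$. For every learner and every*
$$T\le\exp\left(c\Big(\frac{\log\log n}{\log\log\log n}\Big)^{3/2}\right),$$
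*there is a utility sequence with $\mathbb E[R^{(T)}]\ge\varepsilon_0T$.*

The construction lets a group of actions fall behind and return after a hidden, heavy-tailed time. The learner cannot tell whether the group is still falling or already returning, and it loses a little in expectation in every round. We nest $I\asymp\log\log n/\log\log\log n$ layers of such motions, each with expected loss of order $1/I$. The hidden speeds are independent and mostly cancel, so each layer can afford speed of order $1/\sqrt I$. With that speed, the same actions can be reused across order $\sqrt I$ doublings of time. Repeating this $I$ times gives the exponent $I^{3/2}$. The proof is in Appendix A.

## 5 Online Learning with Noiseless AvgUtil Rank Feedback

Fix $\varepsilon\in(0,1/2]$ and set
$$r=\lceil\log_2\log_2(n+1)\rceil,\qquad\Delta=\lceil\sqrt r/\varepsilon\rceil,\qquad N=\Delta^42^\Delta,$$
$$D=1+\lceil\log_{1+\varepsilon}(4r+5)\rceil,\qquad k=\lceil D^2/\varepsilon\rceil,\qquad L=k2^k.$$
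We append infinitely many dummy actions, which always have utility $-1$ and are ranked last in a fixed order. Any mass placed on a dummy can be moved to a real action without loss. The ranks are grouped into *shells* $S_a=\{2^a,\dots,2^{a+1}-1\}$.

The algorithm reads two statistics from $\sigma^{(t-1)}$ and $\sigma^{(t)}$:

- $\psi_t(p)$ is the largest rank at time $t$ of an action that was in the top $p$ at time $t-1$.
- $\rho_t(p)$ is the number of actions that leave the top $p$ in round $t$.

The map $\psi_t$ is nondecreasing, with $\psi_t(p)\ge p$ and $V_t(\psi_t(p))\ge V_{t-1}(p)-1$. For an interval $J=(t_0,t_1]$, let $\psi_J=\psi_{t_1}\circ\dots\circ\psi_{t_0+1}$. Then
$$V_{t_1}(\psi_J(p))\ge V_{t_1}(p)-2|J|.\tag{1}$$

### 5.1 Choosing a Target Rank

Time is divided into epochs of length $N^rL$. Each epoch is the root of an $N$-ary tree of intervals whose leaves have length $L$. Every node receives a random *state* $(a,b,p)$ with $p\in S_a$. The root receives $(0,2^r,1)$.

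Consider an internal node with state $(a,b,p)$, and let $c=(a+b)/2$. A child $J'$ is *crossed* if $\psi_{J'}(p)\ge2^{c+1}-1$. The *age* of the $j$-th child is $j$ minus the index of the last crossed child before it, or $\infty$ if there is none. Define $q(\infty)=1$ and
$$q(s)=\sin^2\theta(s),\qquad\theta(s)=\frac\pi2\,\mathrm{Proj}_{[0,1]}\Big(\frac{\log_2(s/\Delta^2)}{\Delta}\Big).$$
With probability $q(s)$, a child of age $s$ *keeps* $p$ and receives $(a,c,p)$. Otherwise it receives $(c,b,p')$, with $p'$ uniform on $S_c$.

Let $\mu_J$ be the law of $p$ at a leaf $J$. The learner computes $\mu_J$ exactly from the rankings seen before $J$, so no sampling is needed.

### 5.2 Playing the Target Rank

Within a leaf $J$, each shell $S_a$ is handled separately. Let $\mu$ be the restriction of $\mu_J$ to $S_a$, and set
$$w=\frac{2^a}{r+1},\qquad x_0=0,\qquad x_{i+1}=x_i+1+\lfloor\varepsilon(x_i+w)\rfloor .$$
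For $1\le i\le D$, define the *cell* $Z_i=\{2^a+x_{i-1},\dots,2^a+x_i-1\}$. The first $D-1$ cells cover $[2^a,2^{a+2}]$. The boundary between $Z_i$ and $Z_{i+1}$ is *hot* in round $t$ if $\rho_t(\max Z_i)\ge|Z_{i+1}|$.

Given a memory $M$, *join* two adjacent cells in round $t$ if their boundary was hot in one of the previous $M$ rounds of $J$. Let $\nu_t$ be obtained by averaging $\mu$ over each resulting segment of ranks, and put mass $\nu_t(p)$ on the action $\sigma^{(t-1)}(p)$. The strategy $\pi^{(t)}$ is the sum of these masses over shells, averaged over $M\in\{1,2,4,\dots,2^{k-1}\}$. Each round takes time $\mathrm{poly}(n,1/\varepsilon)$.

**Theorem 5.1.** *There is a constant $C$ such that this algorithm has $R^{(T)}\le C\varepsilon T$ on every utility sequence, whenever*
$$\log T\ge C\left(\frac{r^{3/2}}{\varepsilon}+\frac{\log^2(r+2)}{\varepsilon^3}\right).$$

Each of the $r$ levels of the tree can lose order $1/\Delta$ per round, which would suggest taking $\Delta\asymp r/\varepsilon$. However, a level that loses this much also adds variance to the slope of the target's cumulative utility, and the total variance is bounded. This is why $\Delta\asymp\sqrt r/\varepsilon$ suffices. The proof is in Appendix B.

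Theorems 4.2 and 5.1 together answer our question.

**Corollary 5.2.** *For every fixed $\varepsilon\in(0,\varepsilon_0)$, we have $T^*(n,\varepsilon)=\exp\big((\log\log n)^{3/2+o(1)}\big)$ as $n\to\infty$.*

## 6 Equilibrium Computation with Ranking Feedback

Consider a normal-form game with utilities in $[-1,1]$ and at most $n$ actions per player. Each player observes only the ranking of her actions by their time-average expected utility against the others' strategies.

**Corollary 6.1.** *If all players run the algorithm of Section 5 and $T$ satisfies the condition of Theorem 5.1, then their time-average joint strategy is a $C\varepsilon$-coarse correlated equilibrium.*

*Proof.* Theorem 5.1 holds on every sequence, including adaptively generated ones. A player's largest gain from a fixed deviation equals her average regret. ∎

## 7 Conclusion and Limitations

At constant accuracy, removing the scores from a leaderboard raises the number of rounds from $\Theta(\log n)$ to $\exp((\log\log n)^{3/2+o(1)})$. The result is asymptotic, and the constants are not optimized. We have not closed the factor $(\log\log\log n)^{3/2}$ in the exponent or determined the joint dependence on $n$ and $\varepsilon$. The lower bound concerns adversarial utilities, and it does not rule out faster equilibrium computation in a fixed game.

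## Appendix A: Proof of Theorem 4.2

We construct cumulative losses, called *depths*, in continuous time. Every action will have positive expected velocity given the past rankings, yet some action will end at depth zero.

Notation in this appendix is independent of Section 5. Let $I$ be a sufficiently large integer, and set
$$\Delta=\lfloor10^{-4}\sqrt I\rfloor,\quad N=2^\Delta,\quad\delta=\frac1{8I},\quad v=2\delta\Delta,\quad Q=I^2,\quad K=I^5.$$
Dyadic intervals have length at least $1$, and $\|s\|$ is the distance from $s$ to the nearest integer.

### A.1 The Lottery

A *lottery* is an i.i.d. sequence $\xi_1,\xi_2,\dots$ of nonnegative integers with $\mathbb P(\xi_j\ge a)=1/(a+1)$. Each integer $b\ge0$ is a *token*, alive on $[b,b+X_b)$, where
$$X_b=\min\{a\ge1:\xi_{b+a}\ge a\}.$$
Thus $\mathbb P(X_b>a)=1/(a+1)$ for integers $a\ge0$. We add a token $-1$ that never dies.

When a token dies, all younger living tokens die with it. The lives therefore form a tree under inclusion, and the lives of the children of $b$ tile $[b+1,b+X_b)$.

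For real $0\le a\le X$, define
$$w(a)=(a+1)\ln(a+1),\qquad f(a,X)=w(a)\,\frac{X-a}{X+2}.$$
Note that $f$ vanishes at $a=0$ and at $a=X$, and that $w$ is convex with $w(a)\ge a$.

**Lemma A.1.** *Let $X$ be an integer, and let $0\le a<X$ with $a\le N$.*

1. $|\partial_af|\le2\Delta$, $|\partial_a^2f|\le3$, *and* $w(a)\le2\Delta a$.
2. $\mathbb E[\partial_af(a,X_b)\mid X_b>a]\in[1/14,1]$.
3. $f(a,X)\ge\|a\|/6$. *If $e=X-a$, $0\le a'\le a$, and $0\le e'\le e$, then*
$$f(a,a+e)-f(a',a'+e')\ge(a-a')\Big(\frac e{a+e+2}\Big)^2.$$

*Proof.* Part 1 follows by differentiation, since $w'(a)=1+\ln(a+1)\le\min\{2\Delta,X+2\}$.

For part 2, let $k=\lfloor a\rfloor$. A telescoping sum gives $\mathbb E[1/(X_b+2)\mid X_b>k]=1/(2k+4)$. The expectation in question is therefore
$$\frac{(2k+2-a)+(2k+1-2a)\ln(a+1)}{2k+4}.$$
Its numerator lies between $k+1-\ln(k+2)$ and $k+2+\ln(k+2)$, which gives the claim.

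For part 3, write $f=\frac{w(a)}a\cdot\frac{ae}{a+e+2}$. The first factor is increasing and at least $1$. The second is increasing in both variables, and it drops by at least $(a-a')e^2/(a+e+2)^2$ when $a$ is replaced by $a'$. Finally, $a\ge a-k$ and $e\ge k+1-a$ give $f\ge(a-k)(k+1-a)/3\ge\|a\|/6$. ∎

### A.2 Gadgets and Carriers

A *carrier* is a moving point on which actions can ride. A *gadget* has a level $i\in\{0,\dots,I\}$, a dyadic time interval of length $m$, and a *host* carrier. We start with a root carrier, fixed at depth $0$, which hosts a level-$I$ gadget on $[0,N^I)$.

A gadget is *idle* if $i=0$. It is a *coin gadget* if $i\ge1$ and $m<NK$. These two kinds contain nothing further.

Any other gadget divides its interval into $N$ blocks of length $\ell=m/N$. Let $s\in[0,N)$ be its elapsed time, measured in blocks. The gadget has its own independent lottery, with $\xi_j$ revealed at $s=j$, and it contains two types of sub-gadgets.

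**(a)** Each block is partitioned into the maximal dyadic intervals $J$ with $|J|\le\mathrm{dist}(J,\text{ends of the block})/K$, together with unit intervals for the remainder. There are $O(K\log m)$ pieces per block. Each piece runs a level-$i$ gadget on the same host.

**(b)** Let $b\ge-1$ be a living token with current child $b'$. Suppose that, at an integer time, no gadget is running for $b$ and
$$b'-b\ge Q,\qquad s-b'\le b'-b.\tag{2}$$
Then a level-$(i-1)$ gadget is launched for $b$, on the longest dyadic interval that starts at this time and has length at most $\ell(s-b)/K$. Each maximal sequence of consecutive gadgets for $b$ is hosted by one new carrier. When $b$ dies, its carrier ends, along with everything inside the gadget it hosts.

For a carrier $C$ created in (b), we call the level-$i$ gadget its *owner* and write $H(C)$ for the owner's host. The *offset* and *nominal offset* of $C$ are
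$$o_C=\delta\ell\,f(s-b',X_{b'}),\qquad x_C=\delta\ell\,w(s-b')\ \ge o_C .$$
The offset is continuous in time, including when the child changes.

During a child's life, (2) can only change from true to false. So a carrier is always born with $x_C=0$. Also, during a gadget launched when $s-b=a_0$, we have
$$s-b\le(1+1/K)a_0,\qquad b'-b\ge a_0/2,\qquad s-b'\le0.51(s-b).\tag{3}$$

**Order.** Carriers are ordered recursively. The host comes first, followed by the carriers inside the current type-(a) gadget. Next come the carriers of the living tokens, from the youngest token to the oldest, each followed by the carriers inside the gadget it hosts. A newborn carrier $C$ comes immediately after $H(C)$, because each block begins with a unit piece.

**Depth.** The *ideal velocity* of $C$ is the sum of the derivatives of the offsets of $C,H(C),H(H(C)),\dots$. A type-(b) gadget launched when $s-b=a_0$ is *off* if either of the following holds:

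- $X_b<(1+1/Q)a_0$;
- the ideal velocity of its host exceeds $2$ in absolute value at some time while the gadget runs.

Every gadget inside an off gadget is also off. The depth of $C$ is
$$Y_C=Y_{H(C)}+o_C\cdot\mathbb 1(\text{the owner of }C\text{ is not off}).$$

The set of carriers, their order, and their nominal offsets depend only on lottery variables that are already revealed. The depths also depend on unrevealed ones.

**Lemma A.2.** *Depths are $3$-Lipschitz in time and nondecreasing along the order. Every carrier preceding $C$ has depth at most $Y_{H(C)}+0.6\,x_C$.*

*Proof.* If the owner of $C$ is off, then $Y_C=Y_{H(C)}$. Otherwise $H(C)$ moves at its ideal velocity, so $C$ has speed at most $2+v\le3$.

A carrier owned by a gadget of length $m$ has offset at most $vm$, and sub-gadgets have length at most $m/2$. Hence all carriers inside the gadget lie within $2vm$ of its host. We call this range the *thickness* of the gadget. It is zero for idle, coin, and off gadgets.

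Now consider a gadget that is not off. Its type-(a) gadget has thickness at most $2v\ell\|s\|/K\le\delta\ell\|s\|/6$. By Lemma A.1(3), this is at most the offset of every carrier it owns, and those offsets increase along the order.

Suppose the gadget running for a token $b\ge0$ is not off. Then $b$ has remaining life at least $a_0/(2Q)$. Every later carrier with the same owner has offset at least $\delta\ell f(s-b,X_b)$. By (3) and Lemma A.1(3), this exceeds the offset of the carrier for $b$ by at least $\delta\ell a_0/(32Q^2)$. That is more than the thickness bound $2v\ell a_0/K$. Monotonicity follows by induction.

For the last claim, let $a'=s-b'$ be the age that defines $x_C$. An earlier carrier with the same owner belongs to a token of age at most $a'$. By (3) and the convexity of $w$, its offset is at most $0.51x_C$. The gadget it hosts has thickness at most $2v\ell a'/K\le0.09x_C$, and so does the type-(a) gadget. ∎

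For integer $t$, let $\mathcal F_t$ contain the lottery variables revealed by time $t$. It also contains the actions' independent random choices, defined in Section A.3, up to the display of $\sigma^{(t)}$.

**Lemma A.3.** *Let $C$ be a non-root carrier at a time in $(t,t+1)$. Given $\mathcal F_t$, its owner is off with probability at most $10^{-7}$. If $C$ hosts an idle gadget, its conditional expected velocity is at least $1/200$.*

*Proof.* Let $C_1,\dots,C_k=C$ be the chain with $H(C_{j+1})=C_j$ and $H(C_1)$ the root. Let $g_j$ be the current derivative of $o_{C_j}$. The $g_j$ use different lotteries, so they are conditionally independent. By Lemma A.1, $|g_j|\le v$ and $\mathbb E[g_j\mid\mathcal F_t]\in[\delta/14,\delta]$. By Kolmogorov's maximal inequality, all partial sums have absolute value at most $9/8$, except with probability $Iv^2\le10^{-8}$.

On that event, no gadget along the chain is off because of speed. To see this, fix $j$. For $j'\le j-\Delta$, the current type-(b) gadget on $C_j$ is at most $2^{-\Delta}$ times as long as the owner of $C_{j'}$. Being dyadic, it lies within one block of that owner, so $g_{j'}$ varies by at most $3\delta$ during it. Each of the other at most $\Delta$ terms varies by at most $2v$. The ideal speed of $C_j$ therefore stays below $9/8+3/8+2v\Delta<2$ throughout the gadget.

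The other reason for being off has conditional probability at most $(a_0/Q+1)/a_0\le2/Q$ per gadget. The total probability is at most $10^{-8}+2I/Q\le10^{-7}$.

If $C$ hosts an idle gadget, then $k=I$. Its ideal velocity has mean at least $1/112$ and second moment at most $1$. It equals the actual velocity unless the owner is off. By Cauchy-Schwarz, the actual mean is at least $1/112-4\sqrt{10^{-7}}\ge1/200$. ∎

### A.3 The Actions

Each action is either a *rider*, which has the depth of its carrier, or a *faller*. Initially all actions ride the root.

At an integer time with $x_C=0$, the carriers $C$ and $H(C)$ have equal depth, and we call them *neighbors*. Among the nested gadgets with a common host, at most one that has a lottery is at the start of a block. So a carrier has at most two neighbors.

At each integer time $t$, the following steps occur in order, with independent choices across actions.

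1. Riders of carriers that have just ended become fallers.
2. Each rider moves to each neighbor of its carrier with probability $\beta=1/(4N^I)$.
3. The ranking $\sigma^{(t)}$ is displayed.
4. Each rider whose carrier currently hosts a coin gadget becomes a faller with probability $1/2$.

Fallers must cross the carriers without revealing the hidden depths. We therefore schedule these crossings using the nominal offsets alone.

A new faller is placed directly after its former carrier in the order, and fallers keep their mutual order. The *target* of a faller is the next carrier in the order. Suppose $C$ becomes its target at time $t_1$. The faller passes $C$ at the first time $t_2\ge t_1$ with
$$2000(t_2-t_1)\ge x_C(t_2),$$
unless $C$ ends earlier. Fallers thus pass $C$ in their order of arrival.

While its target is $C$, the faller's depth is
$$y(t)=\max\{z(t),\ Y_C(t_2)-2003(t_2-t)\},\tag{4}$$
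where
$$z(t)=\min\Big\{y(t_1)+500(t-t_1),\ \min_{t_1\le t'\le t}\big[Y_C(t')+500(t-t')\big]\Big\}.$$
The second term of (4) is omitted if $C$ ends before it is passed. A faller with no target has velocity $500$.

In words, $z$ descends at speed $500$ unless $C$ blocks it. The second term of (4) makes the faller reach $C$ on schedule.

**Lemma A.4.** *The depths of the actions are $2003$-Lipschitz and nondecreasing along the order. Every action satisfies $\mathbb E[y(t+1)-y(t)\mid\mathcal F_t]\ge1/200$.*

*Proof.* We prove the first sentence by induction over the finitely many times at which the order changes.

At time $t_1$, the carrier $H(C)$ precedes the faller, so $Y_{H(C)}(t_1)\le y(t_1)\le Y_C(t_1)$. Moreover,
$$Y_C(t_2)\le Y_{H(C)}(t_2)+x_C(t_2)\le y(t_1)+2003(t_2-t_1).$$
Hence (4) is continuous at $t_1$. It satisfies $y\le Y_C$, with equality at $t_2$. Its slope lies in $[-3,2003]$, and is at least $500$ whenever $z<Y_C$.

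In particular, a preceding carrier cannot overtake the faller. Such a carrier has speed at most $3$ and depth at most $Y_C$, and a newborn carrier starts at the depth of the carrier just before it.

Next consider two fallers with target $C$. The deeper one has slope at least $500$ whenever its depth is less than $Y_C$, so its depth dominates the other's $z$. It also passes $C$ no later than the other. Since $Y_C$ is $3$-Lipschitz, its second term in (4) is the larger one. Fallers with different targets are separated by a carrier. This proves monotonicity.

For the drift, fix a time $t'\in(t,t+1)$ and a faller with target $C$. Its target and $t_1$ are determined by $\mathcal F_t$ and step 4. The child defining $x_C$ has not changed since $t_1$, because a change sets $x_C=0$ and makes the faller pass.

At time $t_1$, the faller was no deeper than some carrier preceding $C$. Lemma A.2 therefore gives $y(t_1)\le Y_{H(C)}(t_1)+0.6x_C(t_1)$, where we take a left limit if that carrier has just ended. Since $2000(t'-t_1)<x_C(t')$,
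$$z(t')\le Y_{H(C)}(t')+0.6\,x_C(t')+503(t'-t_1)<Y_{H(C)}(t')+0.9\,x_C(t').$$

Let $a'$ be the current age of the child $b'$. The event $X_{b'}\ge10(a'+2)$ has conditional probability at least $1/30$, and it implies $o_C\ge0.9x_C$. With Lemma A.3, this shows that $z(t')<Y_C(t')$ with probability at least $1/31$. The faller's expected velocity is thus at least $500/31-3>13$.

It follows that a rider on a coin gadget has expected velocity at least $(13-3)/2$. Every other rider is on a carrier that hosts an idle gadget, and Lemma A.3 applies. Integrating over $t'$ completes the proof. ∎

### A.4 Some Action Survives

A child $b'$ of $b$ is *long* if $X_{b'}>b'-b$. The *closure* of a token is the smallest set that contains it and contains the long children and the last child of each of its members.

**Lemma A.5.** *Given that a token has lifetime $X$, the expected size $Z(X)$ of its closure is at most $(\ln(X+2))^{O(1)}$.*

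*Proof.* Take the token to be $0$. Under the conditioning, $\xi_1,\dots,\xi_{X-1}$ are independent, each conditioned on $\xi_j<j$. The same description applies inside any descendant, given its birth and lifetime.

For $a+b<X$, token $b$ is alive at time $b+a$ with conditional probability $\frac{a+b+1}{(a+1)(b+1)}$. The chain of last children consists of the tokens that die together with $0$. Including $0$, its expected length is
$$\sum_{b=0}^{X-1}\frac X{(X-b)(b+1)}\le2h_X,\qquad h_X=\sum_{j=1}^X\frac1j .$$

Let $\phi_b$ be the unconditional probability that token $0$ is alive at time $b$ and $b$ is its child. Decomposing according to the oldest living token after $0$ gives the renewal equation
$$G(z):=\sum_{a\ge0}\frac{z^a}{a+1}=\frac1{1-\Phi(z)},\qquad\Phi(z)=\sum_{b\ge1}\phi_bz^b .$$
Thus $\Phi'=G'/G^2$. At $z=x/(x+1)$ we have $G'\le x+1$ and $G\ge\ln(x+1)$, and so
$$\sum_{b\le x}b\phi_b\le\frac{3(x+1)}{\ln^2(x+1)}.$$

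For $b+x<X$, the conditional probability that $b$ is a child with lifetime $x$ equals
$$(b+1)\phi_b\cdot\frac{b+x}{x(b+1)}\cdot\frac b{(x+1)(b+x)}=\frac{b\phi_b}{x(x+1)}.$$
Hence the expected number of long, non-last children with lifetime $x$ is at most $3/(x\ln^2(x+1))$. Applying this to each member of the chain gives
$$Z(X)\le2h_X\Big(1+\sum_{x<X}\frac{3Z(x)}{x\ln^2(x+1)}\Big).$$
By the discrete Grönwall inequality,
$$Z(X)\le2h_X\prod_{x<X}\Big(1+\frac{6h_x}{x\ln^2(x+1)}\Big)\le(\ln(X+2))^{O(1)}.\qquad∎$$

A *route* specifies a carrier for each round, and changes only between neighbors. Its *cost* is the number of changes plus the number of rounds spent on coin gadgets.

**Lemma A.6.** *There is $M=I^{O(1)}$ with the following property. Consider a level-$i$ gadget of length at most $N^j$, with $j\le I$, and integer times $t_0<t_1$ between which it runs. Then there is a route over $[t_0,t_1]$ that spends its first and last rounds on the host and has expected cost at most $NK\,M^{i+j}$.*

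*Proof.* We use induction on $i+j$. For idle and coin gadgets, stay on the host.

Otherwise, truncate all lives at $s=N$. This leaves the conditional law inside a token as described in Lemma A.5. *Mark* the closures of token $-1$ and of every token that is alive during the first or the last round of $[t_0,t_1]$.

Each long child of $b$ more than doubles the age of $b$, so a token has at most $\Delta+1$ long children. The expected number of nonnegative tokens alive in a given block is at most $h_N$. Given a token's birth and lifetime, neither being such a token nor being a child of $-1$ depends on the variables strictly inside its life. By Lemma A.5, the expected number of marked tokens is therefore $\Delta^{O(1)}$.

For each block that contains a round of $[t_0,t_1]$, let $b$ be the youngest marked token alive in it. The block is either the first block of $b$, or it lies in an unmarked child $b'$. In the latter case, if $b'-b\ge Q$, assign the block to the carrier for $b$. Assign all other blocks to the host. This assignment has three properties.

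- An unmarked child is not long, so (2) holds throughout every child assigned to the carrier for $b$. That carrier therefore exists when it is needed.
- An unmarked child is not last. So the carrier is a neighbor of the host both at the birth and at the death of each such child.
- The first and last blocks of every marked nonnegative token go to the host. So do the first and last blocks of the route. Hence every change is a single move between neighbors.

Each marked token accounts for at most $2Q$ blocks on the host. It accounts for at most one more stretch on its carriers than it has marked children.

We next count the gadgets launched for one token. It has at most $\Delta+2$ carriers. Rounded down to a power of two, the length limit in (b) takes $O(\Delta)$ values, and each value is attained by $O(K)$ gadgets. A gadget shorter than the rounded limit can be followed on its carrier only by one at least twice as long, and lengths never decrease along a carrier. So the token launches $O(K\Delta+\Delta\log m)$ gadgets.

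Since $\log m\le I\Delta$, the assignment has $I^{O(1)}$ changes and $I^{O(1)}$ pieces in expectation, where each piece lies within one sub-gadget. Replace each piece by the route from the induction hypothesis. A type-(a) gadget has length at most $N^{j-1}$, and a type-(b) gadget has level $i-1$. Their lotteries are independent of the present one. The bound follows for a large enough polynomial $M$. ∎

### A.5 Completing the Proof

Fix $T\le N^I$. Let $\mathrm{rk}_t(a)\in[n]$ be the position of action $a$ in the order at step 3, with remaining ties broken by index. Set $U^{(0)}=0$ and
$$U^{(t)}(a)=-\frac1{3000}\Big(y_a(t)+\frac{\mathrm{rk}_t(a)}{1000\,n}\Big).$$
This random sequence does not depend on the learner. By Lemma A.4, its increments lie in $[-1,1]$, and $\sigma^{(t)}$ is exactly the constructed order, which is $\mathcal F_t$-measurable. The same lemma shows that every learner has expected total utility at most $-\frac43\cdot10^{-6}\,T$.

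By Lemma A.6 and Markov's inequality, with probability at least $1-10^{-7}$ there is a route over $[0,T]$ from the root back to the root with cost $\kappa\le\exp(O(I\log I))$. Given all the lotteries, each action follows this route independently with probability at least $\beta^\kappa/4$.

Suppose $\log\log n\ge C_1I\log I$ for a large enough constant $C_1$. Then, with probability at least $1-2\cdot10^{-7}$, some action has $y_a(T)=0$ and hence $U^{(T)}(a)\ge-\frac13\cdot10^{-6}$. Since $U^{(T)}\ge-T$ always, we obtain
$$\mathbb E[R^{(T)}]\ge\big(10^{-6}-2\cdot10^{-7}\big)\,T.$$
By averaging, some fixed utility sequence satisfies the same bound.

Finally, we can choose $I=\Theta(\log\log n/\log\log\log n)$, and $\log(N^I)=\Omega(I^{3/2})$. ∎

## Appendix B: Proof of Theorem 5.1

We return to the notation of Section 5. For $J=(t_0,t_1]$, define the *slope*
$$v_J(p)=\frac{V_{t_1}(p)-V_{t_0}(p)}{|J|}\in[-1,1].$$
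A state $(a,b,p)$ at $J$ is *valid* if $\psi_J(p)<2^{b+1}-1$. The root state is valid. At a leaf we have $b=a+1$, so validity there depends only on $p$.

### B.1 One Level of the Tree

Let $\varphi(z)=z+\varepsilon z^2$.

**Lemma B.1.** *Fix an internal node $J$ and its state $(a,b,p)$. Let $J'$ be a uniformly random child, and let $p'$ be the rank in its state. Then*
$$\mathbb E\,\varphi(v_{J'}(p'))\ge\varphi(v_J(p))-O\Big(\frac1{\varepsilon\Delta^2}\Big).$$
*If the state of $J$ is valid, then the state of $J'$ is invalid with probability at most $2/\Delta^2$.*

*Proof.* We first check validity. A child moves to $S_c$ only after some earlier child $J''$ was crossed. In that case, monotonicity gives $\psi_{J'}(p')\le\psi_{J'}(\psi_{J''}(p))\le\psi_J(p)$, so the new state is valid. A child that keeps $p$ is invalid only if it is crossed. Keeping requires age greater than $\Delta^2$, and at most $1+N/\Delta^2$ crossed children have such an age.

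For the $j$-th child, let $\alpha_j$ be the slope of $p$, let $\beta_j$ be the average slope over $S_c$, and let $q_j$ be the probability of keeping $p$. Put $d_j=\alpha_j-\beta_j$ and $A=\varphi'(v_J(p))\in[0,2]$.

The $\alpha_j$ have mean $v_J(p)$. Apply Jensen's inequality over $S_c$, and expand $\varphi$ around this mean. We obtain
$$N\Big(\varphi(v_J(p))-\mathbb E\,\varphi(v_{J'}(p'))\Big)\le\sum_j\Big(A(1-q_j)d_j-\varepsilon q_j(1-q_j)d_j^2\Big).\tag{5}$$

The terms up to and including the first crossed child vanish. The remaining children split into runs with ages $1,\dots,\ell$. Every run ends at a crossed child, except possibly the last. Within a run of length $\ell$, write
$$1-q(s)=\big(1-q(\ell)\big)+\big(q(\ell)-q(s)\big).$$

Consider the first summand. By (1), at the end of a crossed child, $V(p)$ exceeds the average of $V$ over $S_c$ by an amount in $[0,2|J'|]$. So the sum of $d_j$ over any consecutive complete runs lies in $[-2,2]$. At most $N/\Delta^2$ runs have $q(\ell)>0$, so the complete runs contribute at most $A(2+2N/\Delta^2)$ to (5). An incomplete run contributes only if $\ell<\Delta^22^\Delta=N/\Delta^2$, and then it contributes at most $2AN/\Delta^2$.

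For the second summand, let $\eta=\theta(\ell)-\theta(s)\le\frac\pi{2\Delta}\log_2(\ell/s)$. Taylor's theorem gives
$$0\le q(\ell)-q(s)\le2\eta\sqrt{q(s)(1-q(s))}+\eta^2 .$$
Since $|d_j|\le2$, completing the square yields
$$A\big(q(\ell)-q(s)\big)d_j-\varepsilon q(s)(1-q(s))d_j^2\le(4/\varepsilon+4)\eta^2 .$$
Finally, $\sum_{s\le\ell}\log_2^2(\ell/s)=O(\ell)$. The right side of (5) is therefore $O(N/(\varepsilon\Delta^2))$. ∎

### B.2 One Leaf

We use two facts about $\rho_t$. Both follow from the observation that, at time $t$, an action entering the top $p$ leads an action leaving it by at most $2$.

**(F1)** The round-$t$ utilities of the previous top $p$ actions sum to at most $\sum_{p'\le p}(V_t(p')-V_{t-1}(p'))$, and to at least this quantity minus $2\rho_t(p)$.

**(F2)** If $\rho_t(p)\ge j\ge1$, then $V_t(p-j+1)-V_t(p+j)\le2$. Indeed, some entering action has rank at most $p-j+1$, and some leaving action has rank at least $p+j$.

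**Lemma B.2.** *Let $J$ be a leaf, and let $\mu$ be nonincreasing on $S_a$, with total mass $|\mu|$ and maximum $h$. Averaged over the rounds of $J$ and over $M$, the rule of Section 5.2 earns at least*
$$\sum_p\mu(p)v_J(p)-O(\varepsilon)(|\mu|+hw)-2\mu(\text{invalid ranks}).$$

*Proof.* The claim is trivial if no rank in $S_a$ is valid. Otherwise, let $p^*$ be the largest valid rank.

Let $\nu$ be a nonincreasing measure on the ranks starting from $2^a$, and let $d_\nu(x)\ge0$ be its drop after the first $x$ of them. Summation by parts gives
$$\sum_xd_\nu(x)(x+w)=|\nu|+w\max\nu.\tag{6}$$
Let $\bar\mu$ be $\mu$ averaged within each cell. Since $|Z_i|-1\le\varepsilon(x_{i-1}+w)$, identity (6) gives $\|\mu-\bar\mu\|_1\le2\varepsilon(|\mu|+hw)$.

Fix $M$, and let $E_M$ count the times that a boundary becomes joined or unjoined.

*Comparing $\nu_t$ with $\bar\mu$.* By (F2), $V_t$ varies by at most $2$ over the two cells next to a boundary that is hot in round $t$. Hence $V_{t-1}$ and $V_t$ vary by $O(DM)$ over each segment used in round $t$. The measures $\nu_t$ and $\bar\mu$ give each segment the same mass. Telescoping over each period in which the segments are constant, we obtain
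$$\sum_{t\in J}\langle\nu_t-\bar\mu,\,V_t-V_{t-1}\rangle\ge-O(DM)(E_M+1)|\mu|.\tag{7}$$

*Comparing the utility with $\langle\nu_t,V_t-V_{t-1}\rangle$.* Follow the image of $p^*$ under the successive maps $\psi_t$. It is nondecreasing, and by validity it stays in the first $D-1$ cells. If it lies in $Z_i$ both before and after round $t$, then $\rho_t(\max Z_i)<|Z_i|\le|Z_{i+1}|$, so that boundary is not hot.

Consequently, in all but $DM$ rounds, the boundary after the image's current cell is unjoined. In those rounds the last segment has mass at most $\mu(\text{invalid ranks})$. In addition, an unjoined boundary is hot in at most $E_M+1$ rounds. Each exceptional round of either kind loses at most $2|\mu|$.

In any other round, the last segment loses at most twice its mass. The rest of $\nu_t$ is a nonincreasing measure $\nu$, so it is a nonnegative combination of indicators of windows that start at rank $2^a$. These windows end at boundaries that are not hot. By (F1) and (6), they lose at most
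$$2\sum_id_\nu(x_i)\,\rho_t(\max Z_i)\le2\varepsilon\sum_id_\nu(x_i)(x_i+w)\le2\varepsilon(|\mu|+hw).$$

*Averaging over $M$.* For one boundary, a gap of length $g$ between consecutive hot rounds causes two changes if $M<g$, and none otherwise. The powers of two below $g$ sum to at most $2g$, and the gaps sum to at most $L$. Each boundary has at most two further changes. Therefore
$$\sum_MM\,E_M\le D(4L+2^{k+1})=O(DL).$$
Averaged over the $k$ memories, the loss from (7) and from the exceptional rounds is $O(D^2L/k)|\mu|=O(\varepsilon L)|\mu|$. ∎

### B.3 Completing the Proof

We first check that $\mu_J$ satisfies the hypothesis of Lemma B.2. Fix a leaf $J$. Let $m_a$ be the probability that the state visits $S_a$ along the path to $J$, so that $\sum_am_a\le r+1$.

For $a\ge1$, the shell $S_a$ can be entered only at the stage whose midpoint is $a$, and the entering rank is uniform. The state ends in $S_a$ only if it keeps its rank at every later stage. A larger rank is crossed in more children, so it has a smaller age and a smaller probability of being kept. Hence $\mu_J$ is nonincreasing on $S_a$, with maximum $h\le m_a/2^a$. The same is trivially true for $S_0=\{1\}$. It follows that the terms $hw$ in Lemma B.2 sum to at most $1$ over the shells.

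Now apply Lemma B.1 along the path from an epoch $J_0$ to a uniformly random leaf $J$. Since $0\le\varphi(z)-z\le\varepsilon$ on $[-1,1]$ and $r/\Delta^2\le\varepsilon^2$,
$$\mathbb E\,v_J(p)\ge v_{J_0}(1)-O(\varepsilon),\qquad\mathbb P(p\text{ is invalid})\le2\varepsilon^2 .$$
By Lemma B.2, the learner's utility in the epoch is at least the increase of $V_t(1)$ over the epoch, minus $O(\varepsilon)|J_0|$. These increases telescope across epochs, and $V_T(1)=\max_aU^{(T)}(a)$. Allowing for one incomplete epoch,
$$R^{(T)}\le O(\varepsilon T)+2N^rL.$$
This is $O(\varepsilon T)$ once $T\ge N^rL/\varepsilon$. Finally,
$$\log\frac{N^rL}{\varepsilon}=O(r\Delta+k)=O\left(\frac{r^{3/2}}\varepsilon+\frac{\log^2(r+2)}{\varepsilon^3}\right).\qquad∎$$
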